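# Minimax Rates for Testing Homothetic Separability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R(v,z,w)$ be a regression function of Hölder smoothness $p>1$ whose slope in the scalar $v$ is positive and bounded away from zero. There are $n$ observations and $D$ continuous regressors. The vector $z$ consists of $d$ of these and a category with $M\asymp n^\alpha$ values, $0\le\alpha<1$. We ask how small an $L^2$ departure from $R=h[v+\gamma(z),w]$, measured on an interior range of $v$, can be detected. We assume overlap, sub-Gaussian errors, and a design density bounded above and below that is either known or, if $M$ is bounded, $p$-smooth. We prove that the minimax separation rate is

$$\Big(\frac{\sqrt M}{n}\Big)^{\frac{2p}{4p+D}}+\Big[\frac1{\log n}\Big(\frac{M\log n}{n}\Big)^{\frac p{2p+d}}\Big]^p$$

in three settings: $z$ continuous with $p\ge2$ or $d\le2$; $z$ discrete; and $z$ mixed with $p\le2$ or $M$ bounded. The first term is the rate for a simple null. The second is caused by the unknown index and persists when $h$ is known. For every $p$, it dominates when $z$ is discrete with sufficiently many values.

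JEL Codes: C12, C14, D24.

Keywords: Homothetic Function; Incidental Parameters; Matching; Minimax Testing; Separability.

## 1 Introduction

Let $R(v,z,w)=E(Y\mid V=v,Z=z,W=w)$, where $V$ is a scalar. Call $R$ homothetically separable if

$$R(v,z,w)=h[v+\gamma(z),w] \tag{1}$$

for some measurable index $\gamma$ and some measurable link $h$ that is nondecreasing in its first argument. If $v$ is the log length of an input vector and $z$ is its direction, then $\exp[v+\gamma(z)]$ is an arbitrary positive, linearly homogeneous aggregate. With $w$ empty, (1) says that the technology is homothetic.

Lewbel and Linton (2007) estimate this model by matching, and show that the index can be estimated as well as if the link were known. They suggest using their estimator to test (1), but do not construct a test. We study how powerful such a test can be.

We allow $z$ to contain, besides $d$ continuous components, a category with $M$ values, such as a technique or a plant. When $d=0$, equation (1) is a panel regression with an unknown link and fixed effects. Write $D=1+d+d_W$, where $d_W=\dim w$. For smoothness $p>1$ define

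$$b_1=\Big(\frac{\sqrt M}{n}\Big)^{\frac2{4p+D}},\qquad b_2=\frac1{\log n}\Big(\frac{M\log n}n\Big)^{\frac p{2p+d}},\qquad \rho_n=b_1^p+b_2^p. \tag{2}$$

Under the smoothness, slope, overlap and sampling conditions in Assumptions A and B, and with departures measured on an interior range of $v$, the minimax separation rate is $\rho_n$ in the three settings listed in the abstract.

One leading case is that of Lewbel and Linton, where $M=1$ and $p\ge2$. Here $\rho_n\asymp n^{-2p/(4p+D)}$ in every dimension. Their restricted estimator of $R$ converges at rate $n^{-p/(2p+\max\{d,d_W+1\})}$, which is slower unless $d=d_W+1$. So the optimal test generally detects departures smaller than the error made in fitting the null.

Another is the discrete case. Take $p=2$, $w$ empty, and $T=n/M$ observations per category on average. The rate is $(MT^2)^{-2/9}$ until $M$ reaches $T^{5/2}$. For any larger power of $T$ it is $1/(T\log n)$, so further categories do not improve its order. Knowing the link does not remove this barrier, while knowing the index does. The barrier also arises with three continuous inputs and no categories when $p$ is close to one.

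The rate $n^{-2p/(4p+D)}$ for a simple null is classical; see Ingster and Suslina (2003). Abramovich, De Feis, and Sapatinas (2009) and Comminges and Dalalyan (2013) obtain optimal tests of additivity and of nulls defined by quadratic functionals. Juditsky and Nemirovski (2002) show that shape restrictions can be harder to test than simple hypotheses. The null (1) is neither linear nor convex, and we know of no earlier minimax separation rate for it. Hanoch and Rothschild (1972) test homotheticity with exact data.

The closest testing problem is whether two curves are shifts of each other. It was studied by Härdle and Marron (1990) and, in a minimax framework, by Collier (2012). It corresponds to $M=2$ and $d=d_W=0$, where the second term in (2) is negligible.

Mammen, Rothe, and Schienle (2012) analyze smoothing on an estimated regressor whose error is smaller than the bandwidth, and Wu et al. (2026) study debiasing in that problem. When $b_2$ dominates, our test works at a bandwidth smaller than the error in the index. Hahn and Newey (2004) reduce incidental parameter bias in parametric panels. Our lower bound limits what any such correction can achieve for testing when the link has finite smoothness.

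Several devices below are borrowed. Unbiased estimation of exponentials, and priors that noise makes indistinguishable, follow Lepski, Nemirovski, and Spokoiny (1999). Truncating products across resolutions follows Kerkyacharian and Picard (1996) and Robins et al. (2008). The reduction to an erasure model is a form of information percolation (Polyanskiy and Wu 2020). Loss of phase under unknown shifts is familiar from multireference alignment (Perry et al. 2019).

## 2 Informal Description of the Test and the Lower Bound

Shift each surface $R(\cdot,z,\cdot)$ in $v$ until a weighted average of it matches a reference level. Under (1) the shifted surfaces coincide, so we estimate their variance across $z$.

A preliminary match leaves an error $u(z)$ in the shift. Undoing it multiplies the Fourier coefficient at frequency $\omega$ by $e^{-i\omega u(z)}$. We estimate this multiplier almost without bias. Its variance grows quickly with $\omega$, but remains affordable up to frequencies of order $1/b_2$. The test statistic is the inner product of two independent estimates of the centered, aligned surfaces.

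For the lower bound, take $h(t)=t+a\cos(t/b)$ with $b\asymp b_2$ and $a\asymp b^p$. Under the alternative, the phase of the ripple relative to the linear part changes with $z$. The linear part locates the index too imprecisely to predict that phase. The ripple is locally too weak for its phase to be followed from one part of the support to another. We show that the data then cannot reveal whether the relative phase is constant.

## 3 Identification

Let $\mathcal Z=\{1,\dots,M\}\times[0,1]^d$, with uniform probability measure $\nu$. We exclude the trivial case $M=1$, $d=0$. Let $\mathcal X=[-7,7]\times\mathcal Z\times[0,1]^{d_W}$, with measure $dv\,d\nu\,dw$.

The norm $\|\cdot\|_{C^p}$ is the maximum, over categories, of the sup norms of the derivatives up to order $\lceil p\rceil-1$ and the Hölder constants of exponent $p-\lceil p\rceil+1$ of the highest of them. Fix $p>1$ and $L\ge20$.

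**ASSUMPTION A.** *On $\mathcal X$, $\|R\|_{C^p}\le L$ and $\partial R/\partial v\ge1/L$. For every $z$,*
$$\int R(-1,z,w)\,dw\le0\le\int R(1,z,w)\,dw .$$

The last condition is overlap: every ray crosses a known output level, normalized to zero. Let $\operatorname{dist}(R)$ be the $L^2$ distance on $\mathcal X\cap\{|v|\le1\}$ from $R$ to the set of all functions of the form (1). The wider support of $V$ leaves room for shifting.

Fix a $C^\infty$ probability density $\kappa$ supported in $[-1,1]$, and put

$$m(x,z)=\iint R(v,z,w)\,\kappa(v+x)\,dv\,dw,\qquad |x|\le6 .$$

Let $g(z)$ solve $m(g(z),z)=0$. Define

$$F(t,z,w)=R(t-g(z),z,w),\qquad \Delta(R)=\|\Pi F\|_2,$$

where $\Pi F$ is the restriction of $F-\int F\,d\nu$ to $|t|\le3$.

**THEOREM 1.** *Let Assumption A hold. Then $g$ exists and is unique, $|g|\le2$, and $\|g\|_{C^p}\le C_0$ for a constant $C_0$ free of $R$ and $M$. Moreover $\operatorname{dist}(R)\le\Delta(R)$, and $\Delta(R)=0$ if (1) holds on $\mathcal X$.*

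PROOF OF THEOREM 1. We have $\partial m/\partial x\le-1/L$ and $m(2,z)\le0\le m(-2,z)$. The claims about $g$ follow from these facts and the implicit function theorem.

Take $\gamma=g$ and $h=\int F\,d\nu$ in (1), with $h$ extended constantly in $t$ beyond $[-3,3]$. Since $|v+g(z)|\le3$ when $|v|\le1$, this gives $\operatorname{dist}(R)\le\Delta(R)$.

If (1) holds, then $m(x,z)=\bar h(\gamma(z)-x)$, where $\bar h(y)=\iint h(t+y,w)\kappa(t)\,dt\,dw$ is nondecreasing. Each $\gamma(z)-g(z)$ is a zero of $\bar h$ near which $\bar h$ is strictly increasing. There is only one such zero, say $y_0$. Hence $F(t,z,w)=h(t+y_0,w)$, which is free of $z$. ■

## 4 Estimation

We construct an estimator of $\Delta(R)$ from observations $(Y_i,X_i)$, where $X_i=(V_i,Z_i,W_i)$ has density $f$ and $M\asymp n^\alpha$.

### 4.1 Bandwidths and Linear Estimates

Put
$$T=n/M,\qquad \delta=T^{-p/(2p+d)},\qquad \bar\delta=(\log n/T)^{p/(2p+d)},\qquad K=\lceil p\rceil .$$
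Call the problem *regular* if

$$(1-\alpha)\,p\,(4p+D)\ge(2-\alpha)(2p+d), \tag{3}$$

which is equivalent to $\delta=O(b_1)$. Otherwise $b_1/b_2$ tends to zero polynomially, and we call the problem *irregular*. Choose the following quantities, rounding all bandwidths to powers of $1/2$.

- In the regular case, $b\asymp b_1$, $\beta=\min\{\delta,b\}$, $\ell_0^p\asymp\delta$, and $J=0$.
- In the irregular case, $b=\beta\asymp\Gamma b_2$ for a large constant $\Gamma$, and $\ell_0^p\asymp\bar\delta$. Set $\ell_j=2^{-j}\ell_0$, and let $J$ be the last $j$ with $\ell_j^p\ge\beta$. If $d=0$, take $J=0$.

In both cases $\rho:=b^p\asymp\rho_n$.

Let $P_\ell$ be the orthogonal projection onto functions that are polynomials of degree at most $K$ on each dyadic cube of side $\ell$ in each category. It acts on functions of $z$ or of $(z,w)$. It is bounded in sup norm, and $\|P_\ell\phi-\phi\|_\infty\le C\ell^p\|\phi\|_{C^p}$. When $d=0$ it leaves functions of $z$ unchanged.

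Draw a Poisson number of observations with mean $n/2$, and split them at random into independent Poisson subsamples. We use a bounded number of subsamples of mean size of order $n$, and two of mean size of order $2^{-j}n$ for each $1\le j\le J$.

If $f$ is known, set $\hat f=f$ and $\hat R=0$. Otherwise use one subsample to form piecewise polynomial projection estimates of $f$ and $Rf$ on cubes of side of order $(\log n/n)^{1/(2p+D)}$. Let $\hat f$ be the first, truncated to $[1/L,L]$. Let $\hat R$ be the second divided by $\hat f$, truncated to $[-L,L]$.

The *linear estimate* of $\theta=\int\phi R$ from a new subsample of mean size $n'$ is

$$\int\phi\hat R+\sum_i\xi_i,\qquad \xi_i=\frac{\phi(X_i)\{Y_i-\hat R(X_i)\}}{n'\hat f(X_i)} . \tag{4}$$

Its mean is $\theta^*=\int\phi R^*$, where $R^*=\hat R+(R-\hat R)f/\hat f$. A star will always mean that $R^*$ replaces $R$, with preliminary estimates held fixed. We also use

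$$\mathcal E^\theta(y)=\exp\Big(y\int\phi\hat R\Big)\prod_i(1+y\xi_i),\qquad y\in\mathbb C, \tag{5}$$

and its Taylor polynomial $\mathcal E^\theta_k(y)$ of degree $k$ at zero. Write $\exp_k$ for the Taylor polynomial of degree $k$ of the exponential.

### 4.2 Preliminary Matching

For $0\le k\le K$ let $m_k=\partial^km/\partial x^k$. From one subsample, compute the linear estimates $\hat m_k(x,z)$ of $P_\ell m_k(x,\cdot)(z)$, with $\ell^p\asymp\bar\delta$. Let $\hat g$ minimize $\sup_z|\hat m_0(\gamma(z),z)|$ over a finite sup norm $1/n$-net of $\{\gamma:|\gamma|\le2,\ \|\gamma\|_{C^p}\le C_0\}$. Define

$$u=g-\hat g,\qquad \mu_k(z)=m_k(\hat g(z),z),\qquad \hat\mu_k(z)=\hat m_k(\hat g(z),z)\quad(k\ge1).$$

Set $\hat\mu_0=0$ and $e_k=\mu_k-\hat\mu_k$. Taylor expansion of $m(\hat g+u,z)=0$ makes $u$ an approximate fixed point of

$$y\mapsto-\hat\mu_1^{-1}\Big\{e_0+e_1y+\sum_{k=2}^K(\hat\mu_k+e_k)y^k/k!\Big\}. \tag{6}$$

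Iterate (6) $K$ times from zero, and discard the monomials in $e=(e_0,\dots,e_K)$ of degree above $K$. The result is $s+q(e)$, where $s=-\mu_0/\hat\mu_1$. The polynomial $q$ has known coefficients depending on $z$, and its monomials have degrees between 2 and $K$.

### 4.3 Estimation of the Aligned Function

Let $\chi$ be a smooth function equal to one on $[-4,4]$ and supported in $(-5,5)$. Put
$$\Phi(t,z,w)=\chi(t)R(t-\hat g(z),z,w).$$
We regard functions of $t$ as having period 10 and identify them with their Fourier coefficients, indexed by $\omega\in(\pi/5)\mathbb Z$. If $|u|\le1$, then $F$ agrees with $e^{-i\omega u}\Phi$ on $|t|\le3$.

For dyadic $\lambda\in[b,1]$, let $S_\lambda$ apply $P_\lambda$ in $(z,w)$ and keep the frequencies $|\omega|\le1/\lambda$. Put $\Phi_\lambda=(S_\lambda-S_{2\lambda})\Phi$, with $S_2=0$. Compute all the linear estimates $\hat\Phi_\lambda$ from one subsample.

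If $b_1^p/\delta\to\infty$, no correction for $u$ is needed, and we set $\hat F=\sum_\lambda\hat\Phi_\lambda$. Otherwise put $s_\ell=-(P_\ell\mu_0)/\hat\mu_1$ and correct for three parts of $u$, using separate subsamples.

*Coarse linear part.* Let $\theta_0=s_{\ell_0}$ and $\theta_j=s_{\ell_j}-s_{\ell_{j-1}}$. At each $z$, compute $\mathcal E^{\theta_j}$ from a subsample of mean size of order $2^{-j}n$. Let $K_j=\lceil C_1\ell_j^p/\beta\rceil$, where $C_1\ge p$ is a large constant.

*Nonlinear part.* Let $\tilde e_k=P_\ell\mu_k^*-\hat\mu_k$, with $\ell^p\asymp\beta^2/\bar\delta$. Expand $\exp_K(-i\omega q(\tilde e))$ in monomials. Replace the factors of each monomial by unbiased estimates based on (4), taken from distinct subsamples. Call the result $\hat Q(\omega,z)$.

*Fine linear part.* If $d\ge1$, put
$$\ell(\lambda)^p\asymp b\,(b/\lambda)^{p-1+p/(2d)},\qquad r_\lambda=s_{\min\{\ell(\lambda),\ell_J\}}-s_{\ell_J}.$$
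Compute all the linear estimates $\hat r_\lambda$ from one subsample. If $d=0$, set $r_\lambda=\hat r_\lambda=0$.

The estimate of $F$ is

$$\hat F=\hat N\sum_\lambda(1-i\omega\hat r_\lambda)\hat\Phi_\lambda,\qquad \hat N=\hat Q\;\mathcal E^{\theta_0}(-i\omega)\prod_{j=1}^J\mathcal E^{\theta_j}_{K_j}(-i\omega). \tag{7}$$

It is real, since its coefficients at $\pm\omega$ are conjugate. Compute two copies $\hat F_1,\hat F_2$ that share $\hat f,\hat R,\hat g,\hat\mu_k$ and otherwise use different subsamples. Set

$$\hat\Delta=\max\{\langle\Pi\hat F_1,\Pi\hat F_2\rangle,0\}^{1/2}.$$

Put $\hat\Delta=0$ if the Poisson number exceeds $n$ or if $\sup_z\hat\mu_1(z)>-1/(2L)$.

### 4.4 Discussion

The degrees $K_j$ fall geometrically as the resolution becomes finer. This keeps the second moment of $\hat N$ below a small power of $n$, and produces the logarithmic factor in $b_2$. The construction uses $p$ and $L$. It is designed to establish the rate, and we make no claim about its behavior in small samples.

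## 5 Minimax Theory

**ASSUMPTION B.**

B1. *The observations are i.i.d., and $M\asymp n^\alpha$ for a fixed $\alpha\in[0,1)$.*

B2. *The error $\varepsilon=Y-R(X)$ satisfies $E(e^{y\varepsilon}\mid X)\le e^{L^2y^2/2}$ for all real $y$.*

B3. *$X$ has support $\mathcal X$ and $1/L\le f\le L$. Either $f$ is known, or $\alpha=0$ and $\|f\|_{C^p}\le L$.*

**ASSUMPTION C.** *Either $d=0$, or $p\le2$, or $2(1-\alpha)(4p+D)\ge(2-\alpha)(2p+d)$.*

The last inequality says that $\delta^2=O(b_1^p)$. It always holds when $M$ is bounded.

Among the laws satisfying Assumptions A and B, let $\mathcal P_0$ contain those for which (1) holds on $\mathcal X$. Let $\mathcal P_1(r)$ contain those with $\operatorname{dist}(R)\ge r$. The *risk* of a test at separation $r$ is its largest type I error over $\mathcal P_0$ plus its largest type II error over $\mathcal P_1(r)$.

**THEOREM 2.** *Suppose that Assumptions A, B and C hold. For every $\eta>0$ there is a constant $C$ such that, for all large $n$ and uniformly over these laws,*
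$$P\big(|\hat\Delta-\Delta(R)|>C\rho_n\big)\le\eta .$$
*The test that rejects when $\hat\Delta>C\rho_n$ has risk at most $2\eta$ at separation $3C\rho_n$.*

The theorem also gives a confidence interval of length $O(\rho_n)$ for $\Delta(R)$, whether or not the null holds.

### 5.1 Efficiency

**THEOREM 3.** *Let B1 hold, and let the design be uniform and known.*

*(a) For every $\eta>0$ there is $c>0$ such that, for large $n$, every test has risk at least $1-\eta$ at separation $cb_1^p$.*

*(b) Suppose that $M\ge2$ or $d\le2$. There is $c>0$ such that the smallest risk at separation $cb_2^p$ tends to one. This holds even if the errors are known to be standard normal and the null is restricted to a single known link, which depends on $n$.*

**COROLLARY.** *Under Assumptions A and B, $\rho_n$ is the minimax separation rate, and the minimax rate in probability for estimating $\Delta(R)$, in each of these cases:*

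*(i) $M=1$, and $p\ge2$ or $d\le2$;*

*(ii) $d=0$;*

*(iii) $M\ge2$, and $p\le2$ or $\alpha=0$.*

Assumption C holds in all three cases. If $M=1$ and $p\ge2$, then (3) holds and Theorem 3(a) suffices. In the other cases both parts of Theorem 3 apply. By Theorem 1, a faster estimator of $\Delta$ would give a better test.

The second term in (2) dominates exactly when (3) fails. For discrete $z$ this means
$$\alpha>\frac{4p-3+d_W}{4p-1+d_W},\qquad\text{and then}\qquad \rho_n\asymp(T\log n)^{-p/2}.$$
For bounded $M$ it means $(2-p)d>p(4p-3+d_W)$. With three continuous inputs and $w$ empty, this is $p<(1+\sqrt{65})/8$.

Suppose instead that the null specifies the index $\gamma$, with $|\gamma|\le2$ and bounded $C^p$ norm. Take $\hat g=\gamma$, $b\asymp b_1$ and $\hat F=\sum_\lambda\hat\Phi_\lambda$. By (10), (14) and Step 5 of the Appendix, $\hat\Delta$ estimates $\|\Pi\Phi\|_2$ at rate $b_1^p$. This norm vanishes under that null and is at least $\operatorname{dist}(R)$. So knowledge of the index removes the second term, while Theorem 3(b) shows that knowledge of the link does not.

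## 6 Extensions and Conclusions

Under our assumptions, with continuous regressors and two derivatives, homothetic separability can be tested at the same rate as a simple hypothesis. With many categories or little smoothness, uncertainty about the index can impose a polynomially slower rate. We have determined that rate up to constants in the cases of the Corollary.

Two ranges of parameters remain open. The first is the irregular case with $M=1$ and $d\ge3$, which requires $p<2$. Theorem 2 applies there, but our lower bound is only $b_1^p$. The second is the failure of Assumption C, which requires $p>2$, $d\ge1$ and many categories. Theorem 3 applies there, but we have no matching test. We have also not treated unknown smoothness, or an unknown design with growing $M$.

## 7 Appendix

Constants do not depend on $n$ or on the law of the data, and $n$ is large.

### Proof of Theorem 2

The claim about the test follows from the first claim and Theorem 1.

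**Step 1: preliminary estimates.** The variance of (4) is at most $C\int\phi^2/n'$. In particular, when $n'\asymp n$, the linear estimates of $P_\ell m_k(x,\cdot)(z)$ and $P_\ell\mu_k(z)$ have variance at most $C/(T\ell^d)$. They use only the observations in the cube containing $z$.

If $f$ is unknown, Bernstein's inequality and a union bound over cubes give sup norm errors $O((\log n/n)^{p/(2p+D)})$ for $\hat f$ and $\hat R$, with probability tending to one. Since $R^*-R=(R-\hat R)(f/\hat f-1)$, this gives

$$\|R^*-R\|_\infty=o(b_1^p)=o(\rho). \tag{8}$$

If $f$ is known, $R^*=R$.

Apply Bernstein's inequality also to the polynomial coefficients of $\hat m_k$, on a polynomially fine grid of $x$. With probability tending to one,
$$\max_{k\le K}\sup_{|x|\le2,\,z}|\hat m_k-m_k|\le C(\bar\delta+\rho).$$
The definition of $\hat g$ and the slope bound on $m$ then give $\|u\|_\infty+\max_k\|e_k\|_\infty\le C(\bar\delta+\rho)$, and hence $\hat\mu_1\le-1/(2L)$.

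From now on we condition on preliminary estimates satisfying these bounds. We work with untruncated Poisson samples, which changes probabilities by $o(1)$.

The functions $\mu_k$ and $\Phi$ have bounded $C^p$ norms. Polynomial approximation, Jackson's inequality in $t$, and (8) give

$$\|s_\ell^*-s\|_\infty+\|P_\ell\mu_k^*-\mu_k\|_\infty\le C\big(\ell^p1\{d\ge1\}+\rho\big), \tag{9}$$

$$\sup_z\|\Phi_\lambda^*(\cdot,z,\cdot)\|_2\le C\lambda^p,\qquad \|\Phi-S_b\Phi^*\|_2\le C\rho. \tag{10}$$

We will prove that

$$\|E\hat F-e^{-i\omega u}\Phi\|_2\le C\rho,\qquad \|\operatorname{Cov}\hat F\|_{HS}\le C\rho^2, \tag{11}$$

where $HS$ denotes the Hilbert–Schmidt norm.

If $b_1^p/\delta\to\infty$, it does so polynomially, and so $\|u\|_\infty\le C\rho$. Then (11) follows from (10), the Lipschitz continuity of $\Phi$, and (14) below.

In the remaining cases $\rho\le C\beta\le C\bar\delta$. Also $\beta^2\le C\rho$ whenever $d\ge1$, by Assumption C.

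The map (6) is $O(\bar\delta)$-Lipschitz on $|y|\le C\bar\delta$, and it fixes $u$ up to $O(\bar\delta^{K+1})$. Thus $u=s+q(e)+O(\bar\delta^{K+1})$. The remainder is $o(\rho)$, because $b\ge c\bar\delta/\log n$. By (9),
$$|q(\tilde e)-q(e)|\le C\bar\delta\big(\beta^2\bar\delta^{-1}1\{d\ge1\}+\rho\big)\le C\rho .$$
With $r=s-s^*_{\ell_J}$, we obtain

$$u=s^*_{\ell_J}+q(\tilde e)+r+O(\rho). \tag{12}$$

Here $|r|\le C\beta$ if $d\ge1$, and $|r|\le C\rho$ if $d=0$.

**Step 2: the multiplier.** Only frequencies $|\omega|\le1/b\le1/\beta$ occur. Let $\sigma^2$ be the variance of (4). The Poisson generating functional gives
$$E\mathcal E^\theta(y)=e^{y\theta^*},\qquad E\,\mathcal E^\theta(y)\mathcal E^\theta(y')=e^{(y+y')\theta^*+yy'\sigma^2}.$$
Comparing coefficients, $E\mathcal E_k^\theta(y)=\exp_k(y\theta^*)$ and

$$E|\mathcal E^\theta_k(y)|^2=\sum_{l=0}^k\frac{(|y|\sigma)^{2l}}{l!}\,|\exp_{k-l}(y\theta^*)|^2. \tag{13}$$

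The variance is the part of this sum with $l\ge1$.

Consider first the mean of $\hat N$. By (9), we can fix $C_1$, independently of $\Gamma$, so that $|\theta_j^*|\le K_j\beta/6$ for $1\le j\le J$. For real $x$, we have $|\exp_k(ix)-e^{ix}|\le(3|x|/(k+1))^{k+1}$. So the mean of factor $j$ differs from $e^{-i\omega\theta_j^*}$ by at most $2^{-K_j}(|\omega|b)^{p+1}$. Since $K_j\ge2^{(J-j)p}$, the sum $\sum_j2^{-K_j}$ is bounded.

Also $|q(\tilde e)|\le C\bar\delta^2\le b$, so $E\hat Q$ differs from $e^{-i\omega q(\tilde e)}$ by at most $(|\omega|b)^{p+1}$. The factors are independent and $\sum_j\theta_j^*=s^*_{\ell_J}$. Therefore
$$\big|E\hat N-\exp\{-i\omega(s^*_{\ell_J}+q(\tilde e))\}\big|\le C(|\omega|b)^{p+1}.$$

Next we show that
$$E|\hat N|^2\le\Lambda,\qquad \operatorname{Var}\hat N\le\Lambda\omega^2\beta^2,$$
where $\Lambda\le C$ in the regular case. In the irregular case $\Lambda\le n^{C/\Gamma}$, with $C$ free of $\Gamma$.

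Each estimate of a component of $\tilde e$ has root mean square at most $\bar\delta(\log n)^C$. Since $q$ has no terms of degree below two,
$$(E|\hat Q-1|^2)^{1/2}\le|\omega|\bar\delta^2(\log n)^C\le|\omega|\beta .$$

Let $\sigma_j^2$ be the variance of the linear estimate of $\theta_j$, and let $x_j=\sigma_j^2/\beta^2$. Factor 0 has second moment at most $e^{x_0}$ and variance at most $\omega^2\beta^2e^{x_0}$. In the regular case $x_0\le C$, and there are no further factors.

In the irregular case,
$$x_j\le C2^{j(d+1)}\Gamma^{-2}\log n,\qquad K_j\asymp2^{-jp}\Gamma^{-1}\log n .$$
Use (13) and the inequality $\sum_{l\le k}x^l/l!\le e^k\max\{1,x/k\}^k$. For $j\ge1$, the second moment of factor $j$ is at most
$$e^{2K_j}\max\{1,x_j/K_j\}^{K_j}\le\exp\{C(1+j)K_j\}.$$
Its variance is at most $\omega^2\beta^2$ times the same bound. These exponents and $x_0$ sum to at most $C\Gamma^{-1}\log n$.

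The variance of a product of independent factors is at most the sum, over factors, of the variance of one times the second moments of the others. There are $J+2=O(\log\log n)$ factors, so the bounds involving $\Lambda$ follow.

**Step 3: bias.** We have $E\hat F=(E\hat N)\sum_\lambda(1-i\omega r_\lambda^*)\Phi_\lambda^*$, and $|E\hat N|\le C$.

First replace each $r_\lambda^*$ by $r$. By (9) and (10), when $d\ge1$ this costs at most
$$C\sum_\lambda\lambda^{p-1}\{\ell(\lambda)^p+\rho\}\le C\rho\sum_\lambda\{(b/\lambda)^{p/(2d)}+\lambda^{p-1}\}\le C\rho .$$
When $d=0$ the term $\ell(\lambda)^p$ is absent.

By (12) and Step 2,
$$|(E\hat N)(1-i\omega r)-e^{-i\omega u}|\le C\{(|\omega|b)^{p+1}+|\omega|\rho+\omega^2r^2\}.$$
Apply this multiplier to $S_b\Phi^*=\sum_\lambda\Phi_\lambda^*$. By (10), the first two terms contribute at most $C\sum_\lambda\{(b/\lambda)^{p+1}\lambda^p+\rho\lambda^{p-1}\}\le C\rho$. For the third term there are three cases.

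- If $d=0$, it is at most $C|\omega|\rho$, which has just been treated.
- If $d\ge1$ and $p<2$, it contributes at most $C\beta^2b^{p-2}\le C\rho$.
- If $d\ge1$ and $p\ge2$, then $\|\omega^2S_b\Phi^*\|_2\le\|\partial_t^2\Phi\|_2+Cb^{-2}\rho\le C$. It contributes at most $C\beta^2\le C\rho$.

Together with (10), this proves the first bound in (11).

**Step 4: covariance.** For a random function $\hat H$, write $[\hat H]=\|\operatorname{Cov}\hat H\|_{HS}^{1/2}$. This is the Schatten 4-norm of the operator $\phi\mapsto\langle\phi,\hat H-E\hat H\rangle$, so it satisfies the triangle inequality. Put
$$\mathcal V=\frac{(Mb^{-D})^{1/2}}n=\rho^2(b_1/b)^{2p+D/2}.$$
The covariance of $\hat\Phi_\lambda$ has operator norm at most $C/n$ and rank at most $CM\lambda^{-D}$. Hence

$$[\hat\Phi_\lambda]^2\le C\mathcal V(b/\lambda)^{D/2},\qquad \Big[\sum_\lambda\hat\Phi_\lambda\Big]^2\le C\mathcal V. \tag{14}$$

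We need an inequality for products. Let $\hat a(\omega,z)$ be independent of $\hat H$. Suppose that, on the frequencies present in $\hat H$,
$$E|\hat a|^2\le a_0,\qquad |\operatorname{Cov}(\hat a(\omega,z),\hat a(\omega',z'))|\le|\omega\omega'|\,k(z,z').$$
The covariance kernel of $\hat a\hat H$ is
$$E(\hat a\,\overline{\hat a'})\operatorname{Cov}(\hat H,\hat H')+\operatorname{Cov}(\hat a,\hat a')\,E\hat H\,\overline{E\hat H'},$$
where primes denote evaluation at the second argument. The Hilbert–Schmidt norm is the $L^2$ norm of the kernel, so

$$[\hat a\hat H]^2\le a_0[\hat H]^2+\|k\|_{L^2(\nu\otimes\nu)}\sup_z\|\omega E\hat H(\cdot,z,\cdot)\|_2^2. \tag{15}$$

Consider a nonzero $\hat r_\lambda$, so that $d\ge1$. Write $x=b/\lambda\in[b,1]$ and $\ell=\ell(\lambda)$. Then
$$\ell^d\asymp b^{d/p}x^{d(p-1)/p+1/2}\ge b^D .$$
We have $E\hat r_\lambda^2\le C\{\beta^2+1/(T\ell^d)\}$. The rank and operator norm argument gives $[\hat r_\lambda]^2\le C(M\ell^{-d})^{1/2}/n\le C\mathcal V$. Apply (15) with $\hat a=\omega\hat r_\lambda$. Using (10), (14) and $T^{-1}=\delta^{2+d/p}$, we get
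$$[\omega\hat r_\lambda\hat\Phi_\lambda]^2\le C\mathcal V\Big\{x^2+x^{2+d(2-p)/(2p)}(\delta/b)^{2+d/p}+\lambda^{2p-2}\Big\}.$$

If $p\le2$, the middle term is at most $\Lambda'x^2$. Here $\Lambda'\ge1$ is a constant in the regular case and a power of $\log n$ in the irregular case.

If $p>2$, Assumption C gives $\delta/b\le Cb^{(p-2)/2}\le Cx^{(p-2)/2}$. The middle term is then at most $Cx^2$.

Let $\hat H=\sum_\lambda(1-i\omega\hat r_\lambda)\hat\Phi_\lambda$. Summing square roots over dyadic $\lambda$ gives $[\hat H]^2\le C\Lambda'\mathcal V$. Moreover
$$\sup_z\|\omega E\hat H(\cdot,z,\cdot)\|_2\le C\sum_\lambda\lambda^{p-1}(1+\beta/\lambda)\le C .$$

By Poisson sampling, the values of $\hat N$ on different categories or cubes of side $\ell_0$ are independent. So (15) applies to $\hat a=\hat N$, with $k$ equal to $\Lambda\beta^2$ on pairs in the same category and cube, and zero elsewhere. Since $\beta^2\le C/(T\ell_0^d)$ and $\ell_0\ge cb$,
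$$\|k\|_2=\Lambda\beta^2(\ell_0^d/M)^{1/2}\le C\Lambda\mathcal V .$$
Thus $[\hat F]^2\le C\Lambda\Lambda'\mathcal V$.

In the regular case this is $O(\rho^2)$. In the irregular case $\mathcal V\le\rho^2n^{-c}$, with $c>0$ free of $\Gamma$, so a large fixed $\Gamma$ gives the same conclusion. This proves (11).

**Step 5: the statistic.** Let $S=\langle\Pi\hat F_1,\Pi\hat F_2\rangle$, $\Delta_0=\|\Pi E\hat F\|_2$ and $\Sigma=\operatorname{Cov}(\Pi\hat F)$. The operator $\Pi$ is a contraction, so (11) gives $|\Delta_0-\Delta(R)|\le C\rho$. Also $ES=\Delta_0^2$, and
$$\operatorname{Var}S\le2\Delta_0^2\|\Sigma\|_{HS}+\|\Sigma\|_{HS}^2\le C(\Delta_0^2\rho^2+\rho^4).$$
If $\Delta_0\ge\rho$, use $|\hat\Delta-\Delta_0|\le|S-\Delta_0^2|/\Delta_0$. Otherwise use $|\hat\Delta-\Delta_0|^2\le|S-\Delta_0^2|$. In both cases $E(\hat\Delta-\Delta_0)^2\le C\rho^2$, and Chebyshev's inequality completes the proof. ■

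### Proof of Theorem 3

We first bound the distance from our alternatives to the whole class (1).

**LEMMA.** *Let $R=v+g_0(z)+\zeta(v+g_0(z),z,w)$, where $|\zeta|\le a$. Suppose that $a$, $\|g_0\|_\infty$ and $\|\partial_t\zeta\|_\infty$ tend to zero. Let $\varsigma(z,z')$ be the standard deviation of*
$$\zeta(v+g_0(z),z,w)-\zeta(v+g_0(z),z',w)$$
*for $(v,w)$ uniform on $[-\frac12,\frac12]\times[0,1]^{d_W}$. Then $2\operatorname{dist}(R)\ge\|\varsigma\|_{L^2(\nu\otimes\nu)}-o(a)$.*

PROOF. Let $\tilde R$ have the form (1). Let $\epsilon(z)$ be the $L^2$ norm of $(R-\tilde R)(\cdot,z,\cdot)$ on $|v|\le1$, and put $x=\gamma(z)-\gamma(z')$.

If $x>1/2$, monotonicity gives $\tilde R(v,z,w)\ge\tilde R(v+\frac12,z',w)$. Since $R=v+o(1)$, it follows that $\epsilon(z)+\epsilon(z')\ge1/4\ge\varsigma$. The case $x<-1/2$ is symmetric.

If $|x|\le1/2$, use $\tilde R(v,z,w)=\tilde R(v+x,z',w)$. Then $\epsilon(z)+\epsilon(z')$ is at least the norm, on $|v|\le1/2$, of
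$$R(v,z,w)-R(v+x,z',w)=-y+\zeta(t,z,w)-\zeta(t+y,z',w),$$
where $t=v+g_0(z)$ and $y=x+g_0(z')-g_0(z)$. For $|y|>4a$ this norm is at least $2a\ge\varsigma$. For $|y|\le4a$ it is at least $\varsigma-4a\|\partial_t\zeta\|_\infty$.

Thus $\epsilon(z)+\epsilon(z')\ge\varsigma(z,z')-o(a)$ in all cases. Take $L^2(\nu\otimes\nu)$ norms. ■

**Part (a).** Take $b\asymp b_1$ with $1/b$ an integer, and $a=cb^p$. In each category, divide $[-\frac12,\frac12]\times[0,1]^{d+d_W}$ into cubes of side $b$. On each cube place a smooth, compactly supported bump of height $a$ that integrates to zero in each coordinate.

Let $\zeta$ be the sum of these bumps with independent random signs. If $d=0$, instead pair the categories, use opposite signs within each pair, and set $\zeta=0$ on any unpaired category.

Then $\int\zeta\,dv=\int\zeta\,d\nu=0$, so $\|\varsigma\|_2^2=2\|\zeta\|_2^2\asymp a^2$. For small $c$, the function $R=v+\zeta$ satisfies Assumption A. By the Lemma, its distance from the null is at least a constant times $a$.

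Let $Y$ take the values $\pm10$ with conditional mean $R$, which satisfies B2. Compare the resulting mixture with the null $R=v$. If $\zeta'$ is an independent copy of $\zeta$, the chi-square divergence satisfies
$$1+\chi^2=E\Big(1+\int\frac{\zeta\zeta'f}{100-v^2}\Big)^n\le\big\{\cosh(Cna^2b^D/M)\big\}^{Mb^{-D}}\le e^{Cc^4}.$$
Taking $c$ small makes the total variation distance less than $\eta$.

**Part (b). Step 1: the priors.** Take $\ell^p\asymp\bar\delta$ with $1/\ell$ an integer. Divide each category into cubes of side $\ell$, called cells, and call their vertices nodes. If $d=0$, each category is one cell with one node. There are $O(n)$ cells and nodes.

Let $\{\psi_j\}$ be a smooth nonnegative partition of unity indexed by the nodes. Each $\psi_j$ vanishes outside the cells having $j$ as a vertex, and $\|\psi_j\|_{C^p}\le C\ell^{-p}$. Put
$$b=cb_2,\qquad a=cb^p,\qquad \tau^2=A\log n,$$
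where $A$ is a constant fixed in Step 3, and $c$ is then taken small. Let $G_j$ be independent $N(0,\tau^2)$ variables, and $g_0=b\sum_jG_j\psi_j$.

If $M\ge2$, set $\varphi_j=\pi$ on the nodes of $\lfloor M/2\rfloor$ categories, and $\varphi_j=0$ elsewhere. If $M=1$, let $\varphi_j$ be $\pi$ times the first coordinate of node $j$. With $\varphi=\sum_j\varphi_j\psi_j$, define

$$R_\iota=v+g_0(z)+a\cos\Big(\frac{v+g_0(z)}b+\iota\varphi(z)\Big),\qquad \iota\in\{0,1\}. \tag{16}$$

The errors are standard normal. The function $R_0$ satisfies (1) with the nonrandom link $t+a\cos(t/b)$.

With probability tending to one, $\max_j|G_j|\le2\sqrt A\log n$. On this event, $g_0$ and $g_0+b\varphi$ tend to zero uniformly and have $C^p$ norms at most $Cc\sqrt A$. The function $a\cos(t/b)$ has $C^p$ norm at most $Cc$, and its slope is $o(1)$ because $p>1$. So both functions in (16) satisfy Assumption A when $c$ is small.

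For $R_1$, the Lemma applies with
$$\|\varsigma\|_2^2=a^2\Big\{1-\Big|\int e^{i\varphi}d\nu\Big|^2+o(1)\Big\}.$$
The modulus of the integral is at most $1/3$ if $M\ge2$, and tends to $2/\pi$ if $M=1$. Hence $\operatorname{dist}(R_1)\ge a/4$ on the same event. It remains to show that the total variation distance between the two mixtures tends to zero.

Condition on the design, which has the same law under both. With probability tending to one, every cell contains at most $N=2T\ell^d$ observations. Since $T\ell^d\bar\delta^2\asymp\log n$,
$$Nb^2\le Cc^2/\log n,\qquad a\sqrt N\le b^{p-1}.$$

Put $\vartheta_j=G_j+\iota\varphi_j$. Split each error into independent $N(0,1/2)$ parts, so that $Y_i=V_i+Y_i'+Y_i''$ with
$$Y_i'=b\sum_jG_j\psi_j(Z_i)+\varepsilon_i',\qquad Y_i''=a\cos\Big(\frac{V_i}b+\sum_j\vartheta_j\psi_j(Z_i)\Big)+\varepsilon_i''.$$
We simulate both parts from a simpler set of observations, by a rule that does not depend on $\iota$.

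**Step 2: the linear part.** Let $U_j$ be $G_j$ plus independent $N(0,\tau^2)$ noise. The matrix $\Psi=(\psi_j(Z_i))$ has row sums one and column sums at most $2^dN$. So its operator norm satisfies $b^2\tau^2\|\Psi\|^2\le CAc^2\le1/2$.

We may therefore generate $Y'$ as $b\Psi U$ plus independent centered normal noise with covariance $I/2-b^2\tau^2\Psi\Psi^\top$.

**Step 3: the ripple.** Fix a cell, and let $P_\vartheta$ be the law of the $Y_i''$ in it. Because $\sum_j\psi_j=1$, this law is unchanged when a common multiple of $2\pi$ is added to the $\vartheta_j$ at its nodes.

Let $\Theta$ be the set of node vectors whose coordinates differ by at most $5\sqrt A\log n$. On the event of Step 1, every cell has its vector in $\Theta$. Up to the invariance just noted, $\Theta$ lies in a cube of side $O(\log n)$ in dimension $2^d$.

The mean vector $\mathbf a(\vartheta)$ of $P_\vartheta$ has norm at most $a\sqrt N$, and is $a\sqrt N$-Lipschitz in $\vartheta$. Dudley's entropy bound gives
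$$E\sup_{\vartheta\in\Theta}|\langle\mathbf a(\vartheta),\varepsilon''\rangle|=O(a\sqrt N\log n).$$
The density of $P_\vartheta$ relative to pure noise is $\exp\{2\langle\mathbf a(\vartheta),y\rangle-\|\mathbf a(\vartheta)\|^2\}$. By Jensen's inequality, the infimum of these densities over $\Theta$ has integral at least
$$1-O(b^{p-1}\log n)\ge1-\epsilon_n,\qquad\text{where }\epsilon_n=\delta^{(p-1)/2}.$$
So there is a probability measure $Q$, free of $\vartheta$ and $\iota$, such that $P_\vartheta\ge(1-\epsilon_n)Q$ for all $\vartheta\in\Theta$.

Declare each cell *open* with probability $\epsilon_n$, independently of everything else. In an open cell with $\vartheta\in\Theta$, draw $Y''$ from $\{P_\vartheta-(1-\epsilon_n)Q\}/\epsilon_n$. In every other cell, draw from its $Q$. This reproduces the conditional law of $Y''$ on the event of Step 1.

Join two open cells if they share a node, and call the set of nodes of a connected component a *cluster*. The probability that there is a connected set of $k$ open cells is at most $C_kn\epsilon_n^k$. Since $\epsilon_n$ is of the order of a negative power of $n$, this tends to zero for a fixed $k$ depending only on $p$, $d$ and $\alpha$. So with probability tending to one, every cluster has at most $k_0=2^dk$ nodes. Set $A=8k_0$.

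Up to $o(1)$ in total variation, the data can now be simulated from the following:

- the vector $U$ and the set of open cells;
- for each cluster, the deviations of its $\vartheta_j$ from their mean;
- for each cluster, that mean modulo $2\pi$.

**Step 4: comparison.** The law of $U$ and the open cells does not depend on $\iota$, so condition on them. The $\vartheta_j$ are then independent $N(U_j/2+\iota\varphi_j,\tau^2/2)$ variables. The clusters are disjoint, and in each cluster the mean is independent of the deviations.

Each cluster mean has variance at least $\tau^2/(2k_0)=4\log n$. Modulo $2\pi$, its $l$-th Fourier coefficient has modulus at most $n^{-2l^2}$. Its law is therefore within $Cn^{-2}$ of uniform under either hypothesis. The $O(n)$ means together contribute $O(1/n)$ to the total variation distance.

The Kullback–Leibler divergence between the two laws of the deviations is
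$$\tau^{-2}\sum_{\mathcal C}\sum_{j\in\mathcal C}(\varphi_j-\bar\varphi_{\mathcal C})^2,$$
where $\bar\varphi_{\mathcal C}$ is the mean of the $\varphi_j$ over the cluster $\mathcal C$. If $M\ge2$ this is zero, because each cluster lies in one category. If $M=1$, there are $O(\ell^{-d})$ terms, each $O(\ell^2)$. The divergence is then $O(\ell^{2-d}/\log n)$, which tends to zero for $d\le2$. Pinsker's inequality completes the proof. ■
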